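# Near-Optimal Feature Recovery by Plain SGD in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stochastic Gradient Descent (SGD) on two-layer networks when the stepsize is proportional to the number of neurons, the scaling at which the randomness of the algorithm persists at infinite width. The inputs are Gaussian in dimension $d$, and the label depends on a hidden low-dimensional projection. We prove that one-pass SGD with the square loss, run on a tanh network of polynomial width, finds a hidden direction from $d\log^{18}d$ samples. This holds for every model of generative exponent at most two, hence for every non-constant polynomial target, whatever its information exponent. The sample size is optimal up to logarithms, and known lower bounds indicate that the class of models cannot be enlarged. The algorithm reuses no sample, transforms no label and normalizes no weight. Only its initialization and stepsize are designed, and they depend on the model through three scalars which may be drawn at random. The proof rests on a quantitative mean-field limit for saturated neurons, in which the residual enters nonlinearly although each individual update is linear in it.

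## 1 Introduction

Wide two-layer networks are commonly analyzed through a mean-field limit, in which SGD becomes a deterministic gradient flow [1, 2]. De Bortoli, Durmus, Fontaine and Şimşekli [3] observed that this picture depends on the stepsize. For $N$ neurons and stepsize $\gamma N^\beta$, their continuous model of SGD loses its noise as $N\to\infty$ if $\beta<1$ and keeps it if $\beta=1$. They suggested that the second regime may make training easier. We ask how large this advantage can be.

Gaussian multi-index models make the question quantitative, because two exponents govern their difficulty. The *information exponent* $k$ is the lowest positive degree in the Hermite expansion of the regression function. Online SGD on a single neuron needs about $d^{k-1}$ samples when $k\ge3$ [4], and correlational query bounds give $d^{k/2}$ [5]. An analogue of the first rate has been conjectured for fully connected networks [6], and lower bounds of this order were recently proved for unmodified SGD in several settings [7].

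The *generative exponent* $k_\star$ is the smallest information exponent that a transformation of the label can produce [8, 9]. It is at most two for all polynomials [10]. When $k_\star\le2$, methods that transform the label need only order $d$ samples [11, 12]. Gradient methods are known to go beyond the information exponent if they reuse samples [13, 14, 15], change the loss [16, 17], or update two layers in turn on the same sample [18]. Each of these devices makes the update nonlinear in the label.

We show that no such device is needed in the regime $\beta=1$. Our first result is a mean-field limit for a population of saturated neurons. Each sample moves a tiny fraction of them by a large amount, and the population as a whole behaves like a linear model trained with a non-quadratic loss. Our main result is that the remaining neurons, which see this population only through the residual, align with the hidden subspace after $d\log^{18}d$ steps whenever $k_\star\le2$. By contrast, gradient flow with isotropic noise on the same network needs a time whose exponent grows with $k$.

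## 2 Wide Networks with Saturated Neurons

We consider the network and the risk
$$f(x)=c+\frac1N\sum_{k=1}^Na_k\,\sigma(w^k\cdot x),\qquad \sigma=\tanh,\qquad \mathscr R^N=\tfrac12\mathbb E[(Y-f(X))^2].$$
As in [3], only the hidden weights are trained, but we allow unequal outer weights $a_k$ and an output bias $c$. Given i.i.d. samples $(X_n,Y_n)_{n\ge0}$, independent of the initialization, SGD with stepsize $\gamma N$ reads
$$W^k_{n+1}=W^k_n+\gamma a_k\,r_n\,\sigma'(W^k_n\cdot X_n)X_n,\qquad r_n=Y_n-f_n(X_n),\tag{1}$$
where $f_n$ is the network at step $n$. We make two assumptions on the data.

**A1.** $X\sim\mathcal N(0,I_d)$ and $Z=U^\top X$, where $U\in\mathbb R^{d\times s}$ has orthonormal columns. The label $Y$ is conditionally independent of $X$ given $Z$. The law of $(Z,Y)$ does not depend on $d$, and $\mathbb E[Y^4]<\infty$.

**A2.** One of the following holds.

- (a) $\mathbb E[Z|Y]$ is not almost surely zero.
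- (b) $\mathbb E[Z|Y]=0$ almost surely, and $\mathbb E[ZZ^\top|Y]$ is not almost surely $I_s$.

Assumption **A2** says that $k_\star\le2$. It holds if $Y$ is a non-constant polynomial of $Z$: large values of $|Y|$ then force $|Z|^2>s$, so $\mathbb E[|Z|^2|Y]$ is not constant [10]. Adding independent Gaussian noise to $Y$ preserves this, since it multiplies $\mathbb E[(|Z|^2-s)e^{itY}]$ by a nonzero factor.

**Initialization.** Fix $(a,c,\kappa)\in\mathsf H=(0,1)\times\mathbb R\times(0,1)$ and $N\ge d^{12}$. Set
$$L=\log^2d,\quad h=L^{-8},\quad R=d^{5/2},\quad N_1=\Big\lceil\frac{\pi\kappa h^2L^2N}{ad}\Big\rceil,\quad\rho=\frac{N_1}N,\quad\gamma=\frac{\rho}{\sqrt{2\pi}\,h}.$$
Up to logarithms, $\rho$ and $\gamma$ are of order $1/d$. The neurons form two groups.

- The *saturated* neurons, $k\le N_1$, have $a_k=R/\gamma$ and independent initial weights $W^k_0\sim\mathcal N(0,R^2I_d)$.
- The *bulk* neurons, $k>N_1$, have $a_k=a/(1-\rho)$. They all start at $Le_0$, where $e_0$ is an independent uniform unit vector.

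The bulk neurons remain equal to one another, and we write $Le_n$ for their common value. Thus
$$f_n(x)=c+a\,\sigma(Le_n\cdot x)+f^{\rm sat}_n(x),\qquad f^{\rm sat}_n(x)=\frac{\sqrt{2\pi}\,hR}{N_1}\sum_{k\le N_1}\sigma(W^k_n\cdot x).\tag{2}$$
With $\phi(t)=\sqrt{\pi/2}\,L\sigma'(Lt)$, recursion (1) gives
$$e_{n+1}=e_n+\frac{\kappa_dh}{d}\,\phi(e_n\cdot X_n)\,r_nX_n,\qquad\kappa_d=\frac{ad\rho}{\pi h^2L^2(1-\rho)}=\kappa+O(1/d).\tag{3}$$
We run at most $n_\star=\lfloor t_\star d/h\rfloor$ steps, where $t_\star=\log^{3/2}d$. Note that $n_\star\le d\log^{18}d$.

Before stating the results, we describe the mechanism informally. A sample $(x,r)$ affects a saturated neuron only if $|w\cdot x|=O(1)$, which has probability of order $d^{-3}$. In that case the neuron jumps by an amount comparable to its own norm. Its output depends essentially on its direction alone, and the new direction is a nonlinear function of $r$. Averaging over the population changes $f^{\rm sat}(x')$ by $hK(x';x,r)$, where
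$$K(x';x,r)=\frac{J\big(r|x|\cot\vartheta(x,x')\big)}{|x|},\qquad J(t)=\int_{\mathbb R}\operatorname{erf}\Big(\frac{t\sigma'(v)}{\sqrt2}\Big)\mathrm dv,$$
and $\vartheta(x,x')$ is the angle between $x$ and $x'$.

Over $n_\star$ steps, only the part of $K$ that is linear in $x'$ accumulates. Hence $f^{\rm sat}_n(x)\approx b_n\cdot x$, with
$$b_{n+1}\approx b_n+\frac hdT(r_n)X_n,\qquad T(r)=\sqrt{\frac2\pi}\int_{\mathbb R}\frac{r\sigma'(v)}{\sqrt{1+r^2\sigma'(v)^2}}\,\mathrm dv.\tag{4}$$
This is SGD for the convex loss with derivative $T$, whereas the bulk follows the square loss. The two groups therefore disagree about the best linear predictor, and their disagreement moves $e_n$ towards the range of $U$.

## 3 Mean-Field Approximation and Recovery of a Hidden Direction

We write $\|\cdot\|$ for the norm of $L^2(\mathcal N(0,I_d))$. Asymptotic statements refer to $d\to\infty$ and are uniform in $U$ and in $N\ge d^{12}$. We begin with the limit of the saturated population.

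**Theorem 1.** *Assume **A1**. With probability $1-o(1)$, for every $n\le n_\star$ such that $\max_{j<n}|r_j|\le d$,*
$$\Big\|f^{\rm sat}_n-h\sum_{j<n}K(\cdot\,;X_j,r_j)\Big\|\le\frac1d.$$

This limit is additive over samples, like the neural tangent kernel limit [19], but it is nonlinear in the residuals. We now state the main result.

**Theorem 2.** *Assume **A1** and **A2**. There is a nonempty open set $\mathsf O\subset\mathsf H$, depending only on the law of $(Z,Y)$, with the following property. For every $(a,c,\kappa)\in\mathsf O$ there are $\delta_0,\mathsf p>0$ such that, with probability at least $\mathsf p-o(1)$, some iterate $n\le d\log^{18}d$ of (1) satisfies:*

*(i) $|U^\top W^k_n|\ge\delta_0|W^k_n|$ for every bulk neuron $k$;*

*(ii) the plane spanned by $e_n$ and $\mathbb E_X[Xf_n(X)]$ contains a unit vector $\hat u$ with $|U^\top\hat u|=1-o(1)$.*

*If $s=1$ or **A2**-(a) holds, then $\mathsf p=1$. Under **A2**-(a), $\mathsf O$ has full Lebesgue measure in $\mathsf H$.*

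Statement (i) is weak recovery, the stage whose cost the information exponent measures in [4]. It holds for all but a fraction $o(1/d)$ of the neurons. Statement (ii) says that, for a single-index model, the trained network locates the hidden direction within a known plane up to a vanishing error. If $(a,c,\kappa)$ is drawn from a positive density on $\mathsf H$, it falls in $\mathsf O$ with positive probability. Thus one randomized initialization serves all models satisfying **A1** and **A2**.

For $\beta<1$, the mean-field limit in [3] is gradient flow, and its Langevin variant adds isotropic noise. The next bound shows that such noise cannot replace that of SGD.

**Proposition 3.** *Let $Y=h_k(u\cdot X)$, where $h_k$ is the normalized Hermite polynomial of degree $k\ge1$ and $u$ is uniform on the unit sphere. Let $\eta>0$ and*
$$\mathrm d\mathbf W^j_t=-N\nabla_{w^j}\mathscr R^N(\mathbf W_t)\,\mathrm dt+\sqrt{2\eta}\,\mathrm d\mathbf B^j_t,\qquad j=1,\dots,N,$$
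*with independent Brownian motions and an initialization independent of $u$. Every unit vector $\hat u$ computed from the trajectory up to time $t$ satisfies*
$$\mathbb E[(\hat u\cdot u)^2]\le\frac1d+C_k\Big(\frac t\eta\,d^{1-k/2}\sum_ja_j^2\Big)^{1/2}.$$

For our network with $N=d^{12}$, we have $\sum_ja_j^2\le d^{19}$ for large $d$. Weak recovery by these dynamics therefore takes time at least of order $\eta\,d^{k/2-20}$, while the bound in Theorem 2 is the same for all $k$. Theorem 1 is proved in Section C. Theorem 2 and Proposition 3 are proved in Section D.

**Relation to existing results.** Order $d$ samples are needed already for noisy linear regression. If **A2** fails, then $k_\star\ge3$, and statistical query and low-degree bounds indicate that efficient algorithms need order $d^{3/2}$ samples [8, 9].

The closest upper bounds are those of [14, 15], which take two gradient steps on each sample, and of [18], which updates the layers in turn and reaches nearly linear sample size when the squared target has information exponent at most two. The use of a nonlinear function of the label goes back to spectral methods [11]. Randomizing a hyperparameter to obtain a favorable sign appears in [14]. What is new here is that the network itself produces the nonlinearity under the unmodified recursion (1).

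SGD can also emulate arbitrary learning algorithms on networks built to encode them [20, 21], but those constructions are not two-layer networks. Theorem 2 is consistent with the lower bounds of [7]. These require either a narrow first layer with well-conditioned gradients, or the correlation loss, under which neurons do not interact. Proposition 3 follows a standard comparison with a null model, as in [20].

Finally, [3] studies a diffusion that matches the first two moments of each neuron's update, and [22] also retains the correlations between neurons. We work with (1) directly, as in [23], because the jumps of saturated neurons are not small.

## 4 Conclusion

With a stepsize proportional to the width, plain SGD on a two-layer network can find a hidden direction from nearly linearly many samples whenever $k_\star\le2$. No lower bound in terms of the information exponent can therefore hold for one-pass SGD on two-layer networks without restrictions on the width, the stepsize or the initialization.

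Our initialization is not a standard one: the bulk is tied and the saturated weights are polynomially large. The conjecture of [6] for standard initializations is thus not settled here. We also do not analyze the subsequent fitting of the target, and we have not optimized the width or the logarithmic factors.

## A Preliminaries

### A.1 Notation

Except in Section D.2, we assume **A1**. We write $\Pi=I_d-UU^\top$ and $\ell(x)=|x|/\sqrt d$. A quantity is *negligible* if it is $O(d^{-k})$ for every $k$, as is $e^{-L}$. Under $\mathbb E_0$, the variable $g$ is standard Gaussian and independent of $(Z,Y)$.

Constants $C$ and those in $O(\cdot)$ depend only on the law of $(Z,Y)$ and, locally uniformly, on $(a,c)$ and a radius $B$ fixed below. They do not depend on $\kappa$ or on the threshold $\delta$ of Section D. We always take $d$ large in terms of all fixed parameters.

Let $\tilde X=\Pi X+U\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. Define the Hilbert seminorm
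$$[\psi]=\mathbb E\big[(\psi(X)-\psi(\tilde X))^2\big]^{1/2}.$$
Then $[\psi]\le2\|\psi\|$, and the Gaussian Poincaré inequality given $\Pi X$ yields $[\psi]\le\sqrt2\,\|U^\top\nabla\psi\|$.

The vector $\tilde X$ is independent of $(Z,Y)$. Under **A2**-(b) we therefore have $\mathbb E[\Psi(\tilde X,Y)Z]=0$ whenever this expectation exists, so that
$$\big|\mathbb E[\Psi(X,Y)Z]\big|\le\mathbb E\big[|\Psi(X,Y)-\Psi(\tilde X,Y)|\,|Z|\big].\tag{5}$$

### A.2 The functions $J$ and $T$

For fixed $x\ne0$, consider the functions of $x'$
$$\xi=\sqrt d\cot\vartheta(x,x'),\qquad q=\sqrt d\cos\vartheta(x,x')=\xi\,(1+\xi^2/d)^{-1/2}.$$
We have $\|q\|=1$. Let $T_d(r)=\mathbb E[q(X)J(r\xi(X))]$, which does not depend on $x$.

**Lemma 4.**

*(a) $J$ and $T$ are odd and smooth, and their derivatives of positive order are bounded. So are $tJ''(t)$ and $rT''(r)$. The function $T'$ is positive and decreasing in $|r|$, and $T',T''$ vanish at infinity.*

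*(b) If $\nu$ is a finite signed measure and $\int T'(y-t)\,\nu(\mathrm dy)=0$ for all $t$, then $\nu=0$.*

*(c) $|T_d(r)-T(r)|\le C|r|/d$.*

*Proof.* (a) Use $0<\sigma'\le1$, $\int\sigma'=2$ and dominated convergence in
$$J'(t)=\sqrt{2/\pi}\int\sigma'e^{-t^2\sigma'^2/2},\qquad T'(r)=\sqrt{2/\pi}\int\sigma'(1+r^2\sigma'^2)^{-3/2}.$$

(b) Since $(1+t)^{-3/2}=\mathbb E_0[g^2e^{-tg^2/2}]$, the function $T'$ is a positive mixture of the functions $e^{-\lambda r^2}$, $\lambda>0$. If $\nu\ne0$, the Fourier transform shows that $\iint e^{-\lambda(y-y')^2}\nu(\mathrm dy)\nu(\mathrm dy')>0$ for every $\lambda$. This contradicts $\iint T'(y-y')\,\nu(\mathrm dy)\nu(\mathrm dy')=0$.

(c) In law, $\xi=\lambda g$, where $d/\lambda^2$ is an independent chi-square variable with $d-1$ degrees of freedom. Since $|q-\xi|\le|\xi|^3/d$, we have $T_d(r)=\mathbb E[\lambda gJ(r\lambda g)]+O(|r|/d)$. By (a), the second derivative of $\lambda\mapsto\lambda gJ(r\lambda g)$, and its first derivative at $1$, are bounded by $C|r|g^2$. Both $\mathbb E[\lambda-1]$ and $\mathbb E[(\lambda-1)^2]$ are $O(1/d)$. Finally, Gaussian integration by parts gives $\mathbb E_0[gJ(rg)]=r\,\mathbb E_0[J'(rg)]=T(r)$. ∎

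## B Technical results

We first choose $(a,c)$. Define
$$G_1=\mathbb E_0[T(Y-c-a\operatorname{sgn}g)Z].$$
Next let $r_\star=Y-c-a\operatorname{sgn}g-\lambda_\star g$, where $\lambda_\star$ solves $\mathbb E_0[gT(r_\star)]=0$, and set
$$G_2=\mathbb E_0[gT(r_\star)ZZ^\top],\qquad H=\mathbb E_0[T'(r_\star)ZZ^\top]\succ0.$$

**Lemma 5.** *Under **A2**-(a), $G_1\ne0$ on an open set of pairs $(a,c)$ of full measure. Under **A2**-(b), there is a nonempty open subset of $(0,1)\times\mathbb R$ on which $\lambda_\star$ exists and is continuous, and on which $G_2$ has a negative eigenvalue.*

*Proof.* The function $T$ extends analytically to $|\operatorname{Im}r|<1/2$ with linear growth, so $G_1$ is real analytic on $\mathbb R^2$. At $a=0$ we have $\partial_cG_1=-\mathbb E[T'(Y-c)Z]$. Under **A2**-(a), Lemma 4-(b) shows that this is not identically zero. This proves the first claim.

Under **A2**-(b), choose a unit vector $\zeta$ such that $\mathbb E[(\zeta\cdot Z)^2|Y]$ is not constant. Put
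$$P(c)=\mathbb E[T'(Y-c)]>0,\qquad Q(c)=\mathbb E[T'(Y-c)(\zeta\cdot Z)^2].$$
The Wronskian $P'Q-PQ'$ tends to zero at $\pm\infty$. It is not identically zero, since otherwise $Q$ would be a multiple of $P$, contradicting Lemma 4-(b). Its derivative $P''Q-PQ''$ is therefore positive at some $c$, which we fix.

The implicit function theorem gives a smooth solution $\lambda_\star$ near $(0,c)$, with $\lambda_\star=-\sqrt{2/\pi}\,a+O(a^2)$. Let $\psi=\operatorname{sgn}g+(\lambda_\star/a)g$, which is odd in $g$. Expanding $T(Y-c-a\psi)$ gives
$$0=-a\,\mathbb E_0[g\psi]P-\tfrac{a^3}6\mathbb E_0[g\psi^3]P''+O(a^4),$$
$$\zeta^\top G_2\zeta=-a\,\mathbb E_0[g\psi]Q-\tfrac{a^3}6\mathbb E_0[g\psi^3]Q''+O(a^4).$$
Eliminating $\mathbb E_0[g\psi]$, we obtain
$$\zeta^\top G_2\zeta=\frac{a^3}6\,\mathbb E_0[g\psi^3]\,\frac{P''Q-PQ''}P+O(a^4).$$
As $a\to0$,
$$\mathbb E_0[g\psi^3]\to\mathbb E_0\big[|g|(1-\sqrt{2/\pi}\,|g|)^3\big]=\sqrt{2/\pi}\,(6/\pi-2)<0.$$
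Hence $\zeta^\top G_2\zeta<0$ for small $a>0$, and this persists in a neighborhood of $(a,c)$. ∎

We now study the drifts suggested by (3) and (4). For $b,e\in\mathbb R^d$, let
$$r^\circ=Y-c-a\sigma(Le\cdot X)-b\cdot X,\qquad F(b,e)=\mathbb E[T(r^\circ)X],\qquad D(b,e)=\mathbb E[\phi(e\cdot X)r^\circ X].$$
We work on the set
$$\mathsf S=\big\{(b,e):\ |b|\le B,\ \ \big||e|-1\big|\le\tfrac14,\ \ |U^\top e|\le\tfrac14\big\}.$$

**Lemma 6.** *There is $\lambda_0>0$ such that the following hold on $\mathsf S$, with $m=U^\top e$.*

*(a) $|F|+|D|\le C$ and $|e\cdot D|\le C/L$.*

*(b) $(F(b,e)-F(b',e))\cdot(b-b')\le-\lambda_0|b-b'|^2$. Moreover,*
$$\Pi F=-\lambda_1\Pi b+\lambda_2\Pi e,\qquad\Pi D=\lambda_3\Pi b+\lambda_4\Pi e,$$
*for scalars with $\lambda_1\ge\lambda_0$ and $|\lambda_i|\le C$.*

*(c) If $|e|=1+o(1)$, then*
$$U^\top F=G_1+O(|m|+|b|)+o(1),$$
$$U^\top D=(1+o(1))\Big(\mathbb E[YZ]-U^\top b+\frac{e\cdot b}{|e|^2}m\Big)+O\big(|m|^2+|m|/L\big).$$

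*(d) Assume in addition **A2**-(b), and write $\Delta=b-\lambda_\star e$ and $p=U^\top\Delta$. Then $|F(\lambda_\star e,e)|\le C|m|+o(1)$ and*
$$U^\top F=G_2m-Hp+O\big((|m|+|\Delta|+o(1))(|m|+|p|)\big).$$

*Proof.* Write $\hat e=e/|e|$, $\hat m=U^\top\hat e$, $g=\hat e\cdot X$ and $\phi=\phi(e\cdot X)$. We have $|\hat m|\le1/3$. Given $(Z,Y)$, the variable $g$ has law $\mathcal N(\hat m\cdot Z,1-|\hat m|^2)$. By Mehler's formula, the law of $(g,Z,Y)$ has density
$$\Lambda=1+g\,\hat m\cdot Z+\Lambda',\qquad\mathbb E_0[\Lambda'^2]\le C|m|^4,\tag{6}$$
with respect to its law under $\mathbb E_0$. Also, $\|\sigma(Le\cdot X)-\operatorname{sgn}g\|\le CL^{-1/2}$.

(a) We have $|F|^2\le\mathbb E[T(r^\circ)^2]\le C$. The function $\phi$ has integral $\sqrt{2\pi}$ and the conditional density of $g$ is bounded, so $\mathbb E[\phi\,(1+Y^2)]\le C$. Moreover $\mathbb E[\phi g^2]\le CL^{-2}$, and $\mathbb E[\phi\,(\zeta\cdot X)^2]\le C$ for unit vectors $\zeta$. The Cauchy–Schwarz inequality with weight $\phi$ gives both bounds on $D$.

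(b) Choose $M$ such that $\mathbb P(|r^\circ|>M)\le1/12$ on $\mathsf S$. For unit $\zeta$, we then have $\mathbb E[(\zeta\cdot X)^2\mathbf 1_{|r^\circ|>M}]\le1/2$. With $\lambda_0=T'(M)/2$, this gives $-\nabla_bF=\mathbb E[T'(r^\circ)XX^\top]\succeq\lambda_0I_d$ and $\mathbb E[T'(r^\circ)]\ge\lambda_0$.

If $\zeta$ is orthogonal to $e$ and to the range of $U$, Gaussian integration by parts gives
$$\zeta\cdot F=-\mathbb E[T'(r^\circ)]\,\zeta\cdot b,\qquad\zeta\cdot D=-\mathbb E[\phi]\,\zeta\cdot b.$$
This proves the two decompositions. Their coefficients are bounded because of (a) and $|\Pi e|\ge1/2$.

(c) The first expansion follows from (6) and the Lipschitz continuity of $T$. For the second, $Z-\hat mg$ is centered and independent of $g$, so
$$U^\top D=\mathbb E[\phi YZ]-\mathbb E[\phi]\big(U^\top b-(\hat e\cdot b)\hat m\big)+\big(\hat e\cdot D-\mathbb E[\phi Yg]\big)\hat m.$$
The last term is $O(|m|/L)$, and $\mathbb E[\phi]=1+o(1)$. The integral of $\phi(|e|\,\cdot)$ against $\mathcal N(t,v)$ is even in $t$, and has bounded derivatives in $(t,v)$ for $v\ge1/2$. Hence $\mathbb E[\phi|Z,Y]=\mathbb E[\phi]+O(|m|^2(1+|Z|^2))$, which proves the claim.

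(d) The vector $F(\lambda_\star e,e)$ lies in the span of $\hat e$ and the columns of $U$, a well-conditioned family. By (6), its inner products with this family are $\mathbb E_0[gT(r_\star)]$ and $\mathbb E_0[T(r_\star)Z]$, up to $O(|m|)+o(1)$. Both expectations vanish.

Now write $\Delta=\lambda\hat e+Up'+\Delta'$, with $\Delta'$ orthogonal to that family. Then $|\lambda|+|\Delta'|\le C|\Delta|$ and $p'=p-\lambda\hat m$. We have $r^\circ=r'-p'\cdot Z$, where
$$r'=Y-c-a\sigma(L|e|g)-(\lambda_\star|e|+\lambda)g-\Delta'\cdot X$$
and $\Delta'\cdot X$ is independent of $(g,Z,Y)$. By (6) and Taylor's formula,
$$U^\top F=\mathbb E_0[T(r')Z]+\mathbb E_0[gT(r')ZZ^\top]\hat m-\mathbb E_0[T'(r')ZZ^\top]p'+O(|m|^2+|p'|^2).$$
The first term is zero because $\mathbb E[Z|Y]=0$. We conclude using $|p|\le|\Delta|$ and $\mathbb E_0[(r'-r_\star)^2]^{1/2}\le C|\Delta|+o(1)$. ∎

## C Quantitative propagation of chaos

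### C.1 Proof of Theorem 1

The saturated neurons interact only through the residuals. We prove an estimate that holds for all residual sequences at once, which allows us to use the independence of the initial weights.

Fix $n\le n_\star$ and vectors $x_0,\dots,x_n$ with $\ell(x_j)\in[1/2,2]$ and $|\cos\vartheta(x_i,x_j)|\le1/2$ for $i\ne j$. For $r_0,\dots,r_{n-1}\in[-d,d]$, consider one neuron,
$$w_{j+1}=w_j+R\,r_j\,\sigma'(w_j\cdot x_j)x_j,\qquad w_0\sim\mathcal N(0,R^2I_d).$$
Define
$$s_i=w_0\cdot x_i,\qquad s_{ji}(r)=s_i+R\,r\,\sigma'(s_j)\,x_j\cdot x_i.$$
Thus $s_{ji}(r)$ is the preactivation on $x_i$ after a single update by sample $j$. Call $j<n$ *active* if $|s_j|\le L$, and set
$$\mathcal B=\sum_{j<i<n}\mathbf 1_{|s_j|\le L}\big(\mathbf 1_{|s_{ji}(0)|\le L}+\mathbf 1_{|s_{ji}(r_j)|\le L}\big).$$

*Step 1: additivity.* We claim that, up to a negligible deterministic error,
$$\Big|\sigma(w_n\cdot x_n)-\sigma(s_n)-\sum_{j<n}\{\sigma(s_{jn}(r_j))-\sigma(s_n)\}\Big|\le6\mathcal B.\tag{7}$$
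Since $\sigma'(t)\le4e^{-2|t|}$, inactive indices contribute negligibly to the sum. Likewise, any update whose preactivation exceeds $L-1$ in absolute value is negligible.

There are at most $\mathcal B+1$ active indices. The left side of (7) is thus at most $2\mathcal B+4$, which settles the case $\mathcal B\ge1$.

Suppose $\mathcal B=0$. By induction, the neuron stays at negligible distance from $w_0$ until the unique active index $j$, if there is one. The update map has a Lipschitz constant polynomial in $d$, so $w_{j+1}$ is at negligible distance from $w_0+Rr_j\sigma'(s_j)x_j$. For $j<i<n$ we have $|s_{ji}(r_j)|>L$, and a second induction shows that all later updates are negligible. This proves (7).

*Step 2: expectations.* The variable $s_j$ has law $\mathcal N(0,R^2|x_j|^2)$. Given $s_j=v$, the variable $s_i$ is Gaussian with mean $O(|v|)$ and standard deviation $\varsigma=R|x_i|\sin\vartheta(x_j,x_i)$. Both densities are at most $Cd^{-3}$. Hence, for every $r$,
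$$\mathbb P\big(|s_j|\le L,\ |s_{ji}(r)|\le L+1\big)\le CL^2d^{-6}.\tag{8}$$

Take $i=n$. Since $\sigma-\operatorname{sgn}$ is integrable, we have, uniformly in $|v|\le L$ and $t\in\mathbb R$,
$$\mathbb E[\sigma(s_n+t)\,|\,s_j=v]=\operatorname{erf}\big(t/(\sqrt2\varsigma)\big)+O(Ld^{-3}).$$
For $t=Rr\sigma'(v)\,x_j\cdot x_n$, the ratio $t/\varsigma$ equals $r\sigma'(v)|x_j|\cot\vartheta(x_j,x_n)$. On $[-L,L]$, the density of $s_j$ is $(1+O(L^2d^{-6}))/(\sqrt{2\pi}R|x_j|)$. The values $|v|>L$ contribute negligibly both to the expectation below and to $J$. Therefore
$$\mathbb E[\sigma(s_{jn}(r))-\sigma(s_n)]=\frac{K(x_n;x_j,r)}{\sqrt{2\pi}R}+O(L^2d^{-6}),\qquad\mathbb E[\sigma(s_n)]=0.\tag{9}$$

*Step 3: concentration.* For large $d$ we have $N_1\ge d^{10}$. Take a grid of mesh $d^{-20}$ in $[-d,d]$. Moving $r$ to the nearest grid point changes $s_{ji}(r)$ by $O(d^{-16})$.

Apply Bernstein's inequality to the events in (8) and Hoeffding's inequality to the variables in (9), with a union bound over $i$, $j$ and the grid. Outside an event of negligible probability, the empirical frequencies over the $N_1$ neurons are at most $CL^2d^{-6}$, and the empirical means are within $C\sqrt{L/N_1}$ of their expectations.

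Averaging (7) and multiplying by $\sqrt{2\pi}hR$, we obtain, simultaneously for all residual sequences in $[-d,d]^n$,
$$\Big|f^{\rm sat}_n(x_n)-h\sum_{j<n}K(x_n;x_j,r_j)\Big|\le CL^2hR\Big(\frac{n_\star^2}{d^6}+\frac{n_\star}{\sqrt{N_1}}\Big)\le\frac1{2d}.\tag{10}$$

*Step 4: conclusion.* Let $\mathsf E_n$ be the function whose norm the theorem bounds, and let $\mathsf A_n=\{\max_{j<n}|r_j|\le d\}$. Apply (10) conditionally on $x_j=X_j$ for $j<n$ and on an independent Gaussian input $x_n=X'$. The geometric conditions fail with negligible probability. Hence $\mathsf A_n\cap\{|\mathsf E_n(X')|>1/(2d)\}$ has negligible probability.

On $\mathsf A_n$ we have $|\mathsf E_n(X')|\le CR+Cd\sum_{j<n}|\cot\vartheta(X_j,X')|$, whose fourth moment is polynomial in $d$. By Cauchy–Schwarz, $\mathbb E\big[\mathbf 1_{\mathsf A_n}\|(|\mathsf E_n|-1/(2d))_+\|^2\big]$ is negligible. Markov's inequality and a union bound over $n$ finish the proof. ∎

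### C.2 Reduction to a differential equation

Let $\ell_n=\ell(X_n)$ and $Z_n=U^\top X_n$. Define $b_0=0$ and
$$b_{n+1}=b_n+\frac hd\,\ell_n^{-2}T_d(\ell_nr_n)X_n,\qquad\chi_n(x)=f^{\rm sat}_n(x)-b_n\cdot x.$$
Let $\tau$ be the minimum of $n_\star$ and the first $n$ such that $(b_n,e_n)\notin\mathsf S$. Put $\mathsf z_n=|U^\top b_n|+|U^\top e_n|$. The initial overlap is of order $d^{-1/2}$, so we need finer estimates in the hidden directions than in the others.

**Proposition 7.** *With probability $1-o(1)$, we have $\|\chi_n\|\le L^{-3}$ for all $n\le\tau$, and there is a continuous piecewise affine path $(\mathbf b_t,\mathbf e_t)_{t\le\tau h/d}$, started at $(0,e_0)$, with the following property. For $n=\lfloor td/h\rfloor$, the vectors*
$$\mathbf b_t-b_n,\qquad\mathbf e_t-e_n,\qquad\dot{\mathbf b}_t-F(b_n,e_n),\qquad\dot{\mathbf e}_t-\kappa D(b_n,e_n)$$
*have norm at most $C/L$, the last two for almost every $t$. Under **A2**-(b), their images under $U^\top$ have norm at most $C(\mathsf z_n+d^{-1/2})/L$.*

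*Proof.* Write $\mathbb E_n$ for the expectation given the initialization and the first $n$ samples. Let $\tau'$ be the minimum of $\tau$ and the first $n$ with $\|\chi_n\|>L^{-3}$.

*Step 1: moments.* For $n<\tau'$, we have $r_n=r^\circ-\chi_n(X_n)$, where $r^\circ$ has bounded fourth moment and $|\chi_n(x)|\le CR+B|x|$. The weight $V_n=(1+|Z_n|^2)(\ell_n^2+\ell_n^{-2})$ has bounded moments and exceeds $L$ with negligible probability. Splitting on this event gives
$$\mathbb E_n[r_n^2V_n]\le C+2L\|\chi_n\|^2\le C.\tag{11}$$
In particular, $|r_n|>d$ for some $n<\tau'$ with probability at most $Cn_\star/d^2$. By Theorem 1, we may assume that $\|\mathsf E_n\|\le1/d$ for all $n\le\tau'$.

*Step 2: martingales.* Let $M_n$ be the martingale part of $(b_n,e_n)$, stopped at $\tau'$. The increments of $b_n$ and $e_n$ are multiples of $X_n$, with coefficients at most $ChL|r_n|(1+\ell_n^{-1})/d$. By (11) and Doob's inequality,
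$$\mathbb E\Big[\sup_n|M_n|^2\Big]+d\,\mathbb E\Big[\sup_n|U^\top M_n|^2\Big]\le Cn_\star h^2L^2/d\le Ct_\star L^{-6}.$$
With probability $1-o(1)$, we thus have $|M_n|\le1/L$ and $|U^\top M_n|\le d^{-1/2}/L$ for all $n$. The conditional mean of an increment of $b_n$ is $o(1)$, so also $|b_n|\le B+1$ for $n\le\tau'$.

*Step 3: the remainder.* Let $\xi_j,q_j$ be the functions of Section A.2 for $x=X_j$. Then
$$\chi_n(x)=\mathsf E_n(x)+(\ell(x)^{-1}-1)\,b_n\cdot x+\sum_{j<n}k_j(x),\tag{12}$$
where
$$k_j=\frac h{\ell_j\sqrt d}\big\{J(\ell_jr_j\xi_j)-T_d(\ell_jr_j)q_j\big\}.$$
The middle term of (12) has norm $O(d^{-1/2})$. By the Poincaré inequality, its seminorm is $O(d^{-1/2}|U^\top b_n|+d^{-1})$.

As a function of $\xi_j$, $k_j$ vanishes at zero and is Lipschitz with constant $Ch|r_j|/\sqrt d$. If $P_j$ denotes the projection orthogonal to $X_j$, then
$$\nabla\xi_j(x)=\frac{\sqrt d\,X_j}{|X_j|\,|P_jx|}-\frac{\xi_j(x)P_jx}{|P_jx|^2},$$
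so $[\xi_j]\le C(|Z_j|/|X_j|+1/d)$. By (11), for $j<\tau'$,
$$\mathbb E_j\big[\|k_j\|^2\big]\le Ch^2/d,\qquad\mathbb E_j\big[[k_j]^2\big]\le Ch^2/d^2.$$
We apply Doob's inequality to $\sum_{j<n\wedge\tau'}(k_j-\mathbb E_jk_j)$, and use $n_\star h^2/d\le t_\star L^{-8}$ and $t_\star=o(L^2)$. With probability $1-o(1)$, this martingale has norm at most $L^{-3}/2$ and seminorm at most $L^{-3}d^{-1/2}/2$ for all $n$.

To bound $\mathbb E_jk_j$, let $(\mathcal Y_{il})_{l\le d_i}$ be an orthonormal basis of the spherical harmonics of degree $i$. The function $k_j$ depends only on the angle with $X_j$, is odd, and is orthogonal to $q_j$. The addition formula therefore gives
$$k_j(x)=\sum_{i\ge3}c_i\,d_i^{-1/2}\sum_l\mathcal Y_{il}\Big(\frac{X_j}{|X_j|}\Big)\mathcal Y_{il}\Big(\frac x{|x|}\Big),\qquad\sum_ic_i^2=\|k_j\|^2,$$
with random coefficients $c_i$. Since $X_j/|X_j|$ is uniform and $d_i\ge d^3/C$ for $i\ge3$, Bessel's inequality yields
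$$\|\mathbb E_jk_j\|^2\le\sum_{i\ge3}d_i^{-1}\mathbb E_j[c_i^2]\le Ch^2d^{-4}.$$
The sum of the $\mathbb E_jk_j$ thus has norm and seminorm $O(t_\star/d)$. Inserting these bounds in (12), we get for $n\le\tau'$
$$\|\chi_n\|<L^{-3},\qquad[\chi_n]\le L^{-3}(\mathsf z_n+d^{-1/2}).\tag{13}$$
In particular, $\tau'=\tau$.

*Step 4: drifts.* Fix $n<\tau$, drop the index, and write $r=r^\circ-\chi$. Then
$$\frac dh\mathbb E_n[b_{n+1}-b_n]=F+\mathbb E[\mathcal EX],\qquad\frac d{\kappa_dh}\mathbb E_n[e_{n+1}-e_n]=D-\mathbb E[\phi(e\cdot X)\chi X],$$
where
$$\mathcal E=\{T(r^\circ-\chi)-T(r^\circ)\}+\{\ell^{-2}T(\ell r)-T(r)\}+\ell^{-2}(T_d-T)(\ell r).$$
A tilde will denote evaluation at $(\tilde X,Y)$. By the crude bounds of Step 1, restricting to $\ell,\tilde\ell\in[1/2,2]$ changes the expectations negligibly. On this event, Lemma 4 gives
$$|\mathcal E|\le C\big(|\chi|+|\ell-1||r|+|r|/d\big).$$
Since $\ell-1$ is $O(d^{-1/2})$ in every fixed moment and $\phi\le CL$, both drift errors have norm $O(L^{-2})$.

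Now assume **A2**-(b). Using that $T''$ and $rT''(r)$ are bounded, we have on the same event
$$|\mathcal E-\tilde{\mathcal E}|\le C\Big(|\chi-\tilde\chi|+|\tilde\chi||r^\circ-\tilde r^\circ|+|\ell-1||r-\tilde r|+|\tilde r||\ell-\tilde\ell|+\frac{|r|+|\tilde r|}d\Big).$$
Here $|r^\circ-\tilde r^\circ|\le L\mathsf z|Z-\tilde Z|$ and $|\ell-\tilde\ell|\le(|Z|^2+|\tilde Z|^2)/d$. By (5), (13) and Cauchy–Schwarz,
$$|\mathbb E[\mathcal EZ]|\le CL^{-2}(\mathsf z+d^{-1/2}).$$
In the same way, since $|\phi'|\le CL^2$,
$$|\mathbb E[\phi(e\cdot X)\chi Z]|\le CL[\chi]+CL^2\mathsf z\|\chi\|\le CL^{-1}(\mathsf z+d^{-1/2}).$$

Finally, let $(\mathbf b_t,\mathbf e_t)$ interpolate $(b_n,e_n)-M_n$ linearly between the times $nh/d$. By Lemma 6-(a), the interpolation error and the effect of replacing $\kappa_d$ by $\kappa$ are $O(1/d)$. Steps 2 and 4 give the claimed estimates. ∎

## D Proofs of the main results

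### D.1 Proof of Theorem 2

We work on the event of Proposition 7, intersected with $\{|U^\top e_0|\le d^{-1/4}\}$. This has probability $1-o(1)$. Put $m_t=U^\top\mathbf e_t$. By Lemma 6-(a), $\frac{\mathrm d}{\mathrm dt}|\mathbf e_t|^2=O(1/L)$. Hence $|\mathbf e_t|=1+O(t_\star/L)=1+o(1)$, as Lemma 6-(c) and (d) require.

Consider the matrix $\Omega_t=\Pi(\mathbf b_t\mathbf e_t^\top-\mathbf e_t\mathbf b_t^\top)\Pi$, measured in Frobenius norm. We have $\Omega_0=0$ and, by Lemma 6-(b),
$$\dot\Omega_t=(-\lambda_1+\kappa\lambda_4)\Omega_t+O(1/L).$$
Thus $\Omega_t=O(1/L)$ for $t\le1$, and for all $t$ if $\kappa$ is small. In either case, there is a bounded scalar $\theta_t$ such that
$$\Pi\mathbf b_t=\theta_t\Pi\mathbf e_t+O(1/L).\tag{14}$$

By (2) and (13), $\mathbb E_X[Xf_n(X)]$ equals $b_n+o(1)$ plus a multiple of $e_n$. For $n=\lfloor td/h\rfloor$, the plane in (ii) therefore contains a vector
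$$U\big(U^\top\mathbf b_t-\theta_tm_t\big)+o(1).$$
To prove (i) and (ii), it suffices to find a time at which $|m_t|$ and $|U^\top\mathbf b_t-\theta_tm_t|$ both exceed a positive constant.

**Case A2-(a).** Take $B=1$, any $\kappa$, and any $(a,c)$ with $G_1\ne0$. By Lemma 5, these triples form an open set of full measure.

By Lemma 6-(a), $|\mathbf b_t|+|m_t|\le Ct+o(1)$. The path is therefore defined up to a small constant time, and $\theta_t=O(t)+o(1)$. Integrating the expansions of Lemma 6-(c) gives
$$U^\top\mathbf b_t=tG_1+O(t^2)+o(1),\qquad m_t=\kappa\Big(t\,\mathbb E[YZ]-\frac{t^2}2G_1\Big)+O(t^3)+o(1).$$
Both required lower bounds hold at a sufficiently small fixed $t$, whether or not $\mathbb E[YZ]$ vanishes.

**Case A2-(b).** Take $(a,c)$ from Lemma 5 and $B=2|\lambda_\star|+2$. Since $G_2$ has a negative eigenvalue, we can fix $\mu>0$ such that
$$S=-G_2-\mu H$$
is invertible and has largest eigenvalue $\lambda_S>0$. We will choose $\delta$ small, and then $\kappa\le\delta$ small in terms of $\delta$.

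Let $t_1$ be the first time at which $|m_t|=\delta$, or $\tau h/d$ if there is none. For $t\le t_1$, put
$$\Delta_t=\mathbf b_t-\lambda_\star\mathbf e_t,\qquad p_t=U^\top\Delta_t,\qquad z_t=(m_t,p_t),\qquad\varepsilon=d^{-1/2}/L.$$

*Step 1: the saturated population equilibrates.* By Lemma 6-(a), (b) and (d),
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\Delta_t|^2\le-\lambda_0|\Delta_t|^2+C\delta|\Delta_t|+o(1).$$
Hence $|\Delta_t|^2\le\lambda_\star^2e^{-\lambda_0t}+C\delta^2$. For small $\delta$, the path stays at positive distance from the complement of $\mathsf S$. Therefore either $|m_{t_1}|=\delta$ or $t_1=n_\star h/d$. Moreover, $|\Delta_t|\le C\delta$ for $t\ge t_0$, where $t_0$ depends on $\delta$ but not on $\kappa$ or $d$.

Since $\mathbb E[YZ]=0$, Lemma 6 and Proposition 7 give, for large $d$,
$$\begin{aligned}\dot m&=-\kappa p+O\big(\kappa(|\Delta|+\delta)|z|+\varepsilon\big),\\ \dot p&=G_2m-Hp+O\big((|\Delta|+\delta)|z|+\varepsilon\big).\end{aligned}\tag{15}$$
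By Grönwall's lemma, $|z_t|\le Ce^{Ct}(|m_0|+\varepsilon)$. It follows that $t_1\to\infty$ and
$$|m_{t_0}-m_0|\le C_\delta(\kappa|m_0|+\varepsilon),\qquad|p_{t_0}|\le C_\delta(|m_0|+\varepsilon).\tag{16}$$

*Step 2: the equilibrium is unstable in a hidden direction.* We use a quadratic function of Chetaev type. Let $\bar m=m-\kappa H^{-1}p$. On $[t_0,t_1]$, system (15) gives
$$\dot{\bar m}=\kappa\big(\mu\bar m+H^{-1}S\bar m\big)+O(\kappa\delta|z|+\varepsilon).$$
Consequently,
$$\tfrac{\mathrm d}{\mathrm dt}\,\bar m^\top S\bar m=2\kappa\mu\,\bar m^\top S\bar m+2\kappa\,\bar m^\top SH^{-1}S\bar m+O(\kappa\delta|z|^2+\varepsilon|z|).$$
The second line of (15) also gives
$$\tfrac{\mathrm d}{\mathrm dt}|p|^2\le-\lambda_{\min}(H)|p|^2+C|\bar m|^2+O(\delta|z|^2+\varepsilon|z|).$$

The matrix $SH^{-1}S$ is positive definite, and $|z|^2$ is comparable to $|\bar m|^2+|p|^2$. Hence there are constants $\nu,\nu'>0$, independent of $\delta$ and $\kappa$, such that $\mathcal Q=\bar m^\top S\bar m-\kappa\nu|p|^2$ satisfies
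$$\dot{\mathcal Q}\ge2\kappa\mu\mathcal Q+\kappa(\nu'-C\delta)|z|^2-C\varepsilon|z|.$$
For small $\delta$, this implies
$$\dot{\mathcal Q}\ge2\kappa\mu\mathcal Q-C\varepsilon^2/\kappa.\tag{17}$$

*Step 3: escape.* The vector $\sqrt d\,m_0$ converges in law to $\mathcal N(0,I_s)$. The event
$$m_0^\top Sm_0\ge\tfrac12\lambda_S|m_0|^2,\qquad|m_0|^2\ge\frac1{dL}$$
therefore has probability $\mathsf p-o(1)$, where $\mathsf p>0$, and $\mathsf p=1$ if $s=1$.

On this event, $\varepsilon=o(|m_0|)$. For small $\kappa$, (16) then gives $\mathcal Q_{t_0}\ge\lambda_S|m_0|^2/4$. By (17),
$$\mathcal Q_t\ge\frac{\lambda_S}{8dL}\,e^{2\kappa\mu(t-t_0)},\qquad t_0\le t\le t_1.$$
Since $\mathcal Q$ is bounded, $t_1\le t_0+C\kappa^{-1}\log d=o(t_\star)$. The alternative of Step 1 now forces $|m_{t_1}|=\delta$.

*Step 4: the plane.* The inequality $\mathcal Q_{t_1}>0$ gives $-\bar m^\top G_2\bar m\ge\mu\,\bar m^\top H\bar m$ at time $t_1$. As $|\bar m-m|\le C\delta^2$, we get $|G_2m_{t_1}|\ge\delta/C$ for small $\delta$.

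On $[t_0,t_1]$, (15) also gives
$$\tfrac{\mathrm d}{\mathrm dt}(G_2m-Hp)=-H(G_2m-Hp)+O(\delta^2).$$
Since $t_1-t_0\to\infty$, it follows that $Hp_{t_1}=G_2m_{t_1}+O(\delta^2)$, so $|p_{t_1}|\ge\delta/C$. By (14), $|\theta_{t_1}-\lambda_\star|\le C\delta$. Hence
$$|U^\top\mathbf b_{t_1}-\theta_{t_1}m_{t_1}|=|p_{t_1}-(\theta_{t_1}-\lambda_\star)m_{t_1}|\ge\delta/C-C\delta^2>0.$$

Both required lower bounds thus hold at $t_1$. The conditions imposed on $\delta$ and $\kappa$ are locally uniform in $(a,c)$, so the admissible triples contain a nonempty open set. ∎

### D.2 Proof of Proposition 3

Let $\mathbf P_u$ be the law of the trajectory, and let $\mathbf P_0$ be its law when $Y$ is replaced by $0$. The drifts of neuron $j$ differ by the bounded vector $a_j\Gamma_u(w^j)$, where
$$\Gamma_u(w)=\mathbb E[h_k(u\cdot X)\sigma'(w\cdot X)X].$$
The operator $\mathbb E_u[h_k(u\cdot)\otimes h_k(u\cdot)]$ on $L^2(\mathcal N(0,I_d))$ has squared Hilbert–Schmidt norm $\mathbb E[(u\cdot u')^{2k}]\le C_kd^{-k}$, where $u'$ is an independent copy of $u$. Applying it to the $d$ coordinates of $\sigma'(w\cdot X)X$ gives $\mathbb E_u|\Gamma_u(w)|^2\le C_kd^{1-k/2}$ for every $w$.

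Since $\mathbf P_0$ does not depend on $u$, Girsanov's theorem yields
$$\mathbb E_u\big[\mathrm{KL}(\mathbf P_0|\mathbf P_u)\big]\le C_k\,\frac t\eta\,d^{1-k/2}\sum_ja_j^2.$$
Under $\mathbf P_0$, the vector $\hat u$ is independent of $u$, so $\mathbb E[(\hat u\cdot u)^2]=1/d$. Pinsker's and Jensen's inequalities conclude the proof. ∎
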